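# Calibrated Pooling Gives Small-Loss Regret for Weighted Distributed Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known guarantee for distributed adversarial linear bandits holds in expectation, and it grows with the horizon even when one action is nearly perfect. When agents carry unequal weights $w$, its forced exploration also pays for the largest weight in every round.

We remove all three limitations with one algorithm. It uses no forced exploration. Instead, it calibrates the loss estimator so that its exponential moment is exact, while keeping the estimator linear in a short statistic that the network can add up.

Consider $K$ actions spanning dimension $r$, a network of diameter $D$, and a best action of unknown total loss at most $L$. With high probability against an adaptive adversary, the leading term of each agent's regret is

$$
\sqrt{\bigl(DL+rV(L)\bigr)\log(K/\delta)}.
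$$

The explicit function $V$ equals $L/N$ for $N$ equally weighted agents, in which case messages have $r+1$ scalars. In general it interpolates between $\|w\|_\infty L$ and $\|w\|_2^2T$. For hypercube action sets we prove that the expected regret is optimal up to a universal constant, on every network and for every weight vector, once the leading terms dominate.

## 1 Introduction

A distributed linear bandit gives each of $N$ agents its own sequence of linear losses. An agent sees only its own loss for the action it plays, and it talks only to its neighbors. Its regret is measured on the average loss of the whole network.

Improving on Qiu et al. (2026), Dewasurendra (2026, Theorem 5) proved the pseudo-regret bound

$$
O\Bigl(\sqrt{(B_0+r/N)T\log K}+(B_0+r/N)\log K\Bigr),\qquad B_0=\Theta\bigl(\rho^{-1/2}\log(KNT)\bigr), \tag{1}
$$

where $\rho$ is the spectral gap. The adversary is oblivious and messages have at most $3r$ scalars.

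That paper leaves three extensions open: first-order bounds, high-probability bounds, and objectives with nonuniform weights $w\in\Delta_N$. Its weighted pooling corollary needs exploration proportional to $\|w\|_\infty$. Paying for this exploration replaces $r/N$ in (1) by $r\|w\|_\infty$, although the estimator's variance is only of order $r\|w\|_2^2$.

We settle the three questions together. Neither norm alone gives the answer. For losses in $[0,1]$ and a loss budget $L\in[0,T]$, the right quantity is

$$
V(L)=\max\Bigl\{\sum_i w_i^2t_i\;:\;0\le t_i\le T,\ \ \sum_i w_it_i\le L\Bigr\}. \tag{2}
$$

It describes an adversary that spends its budget on the heaviest agents first. Uniform weights give $V(L)=L/N$. In general,

$$
V(L)=\|w\|_\infty L\quad\text{for }L\le\|w\|_\infty T,\qquad\qquad V(T)=\|w\|_2^2T.
$$

The first obstacle is forced exploration. Its cost is paid in every round, however small the best action's loss may be. The second obstacle is communication. Without exploration, the usual estimates have heavy tails. Clipping them, or subtracting their squares, destroys the linearity that lets the network pool $K$ estimates by adding $r$ numbers.

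We keep the message linear and change the way it is decoded. An agent that plays $A$ contributes $Yz_A$, where $Y$ is a random bit and $z_A\in\mathbb R^r$. Each action $k$ has a decoding vector $x_k$, chosen to solve

$$
\mathbb E\,e^{\langle x_k,\,Yz_A\rangle}=1+\gamma c_k\ell(k)\qquad\text{for every admissible linear loss }\ell. \tag{3}
$$

Here $\gamma$ is a scale and $c_k\le1$ shrinks actions of high leverage. Identity (3) multiplies across agents and rounds. The construction can also be applied to its own output, so a heavy agent can stabilize its estimates by discarding observations, without changing what it plays.

**Contributions.**

- We construct an estimator that satisfies (3) and has a controlled negative exponential moment (Lemma 1).
- We prove the regret bound $O\bigl(\sqrt{(DL+rV(L))\kappa}+(D+r\|w\|_\infty)\kappa\bigr)$, where $\kappa=\log(3K/\delta)$ (Theorem 6). It holds with high probability against adaptive adversaries, needs no knowledge of $L$, and implies (1).
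- We prove a lower bound for every network and every $w$ (Theorem 8). It matches up to a constant on hypercubes, and up to $O(\sqrt{\log r})$ on other products of simplices.

**Related work.** Yi and Vojnović (2023) studied heterogeneous adversarial losses for unrelated arms. Qiu et al. (2026) proved expected small-loss bounds in that case, with messages of length $K$. We keep their use of blocks and two alternating learners, which builds on Wan et al. (2024) and Weinberger and Ordentlich (2002). Controlling the exponential moment of the pooled estimate is the idea of Dewasurendra (2026).

For a single linear bandit, Ito et al. (2020) obtained expected regret $\widetilde O(r\sqrt L)$ by truncating high-leverage actions. Lee et al. (2020) obtained high-probability small-loss bounds with a larger power of the dimension. Zimmert and Lattimore (2022) obtained nearly optimal worst-case bounds with high probability. Di and Gu (2026) rescale actions by leverage-based radii to withstand corruption. These papers do not treat networks.

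Several of our ingredients have precedents. Optimistic estimates with a bounded exponential moment come from implicit exploration (Kocák et al., 2014; Neu, 2015). Withholding rarely played actions is a known route to small-loss bounds (Allenberg et al., 2006; Lykouris et al., 2018). Designing the policy and a biased estimator jointly follows Lattimore and Szepesvári (2020). Our shrinking step is the leverage reweighting of Cohen et al. (2015).

**Table 1:** Per-agent regret. Here $J\le1+\frac12\log_2N$ and $D=O(\rho^{-1/2}\log 2N)$.

| Result | Weights | Guarantee | Regret up to logs | Message |
|---|---|---|---|---|
| Qiu et al. | uniform | expected | $\sqrt{r(\rho^{-1/2}+1/N)T}$ | $O(r)$ |
| Dewasurendra | uniform | expected | $\sqrt{(\rho^{-1/2}+r/N)T}$ | $3r$ |
| Same analysis, with its Corollary 3 | any | expected | $\sqrt{(\rho^{-1/2}+r\lVert w\rVert_\infty)T}$ | $3r$ |
| This paper | uniform | high probability | $\sqrt{(D+r/N)L}$ | $r+1$ |
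| This paper | any | high probability | $\sqrt{DL+rV(L)}$ | $Jr+1$ |
| Lower bound, this paper | any | expected | $\sqrt{DL+rV(L)}$ | any |

## 2 Problem and Algorithm

Let $W$ be a symmetric doubly stochastic matrix with $\rho=1-\sigma_2(W)>0$. The network is the graph of its positive entries. One gossip step follows each round: every agent $j$ posts a vector $v_j$, and agent $i$ receives $\sum_jW_{ij}v_j$. Each agent knows its own index, the actions, the weights $w\in\Delta_N$, the horizon $T$, and an integer $D\ge1$ that bounds the diameter. Lemma 4 supplies such a $D$ from $\rho$ and $N$.

The actions $a_1,\dots,a_K$ span $\mathbb R^r$, and $K\ge2$. Before round $t$, an adversary that sees the entire past chooses losses

$$
\ell_t(i,k)=\langle a_k,\theta_t(i)\rangle\in[0,1].
$$

Let $\mathcal F_t$ contain the past and these losses. Given $\mathcal F_t$, the agents randomize independently. Agent $i$ plays $A_t(i)$ and observes $\ell_t(i,A_t(i))$. Define

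$$
\bar\ell_t(k)=\sum_iw_i\ell_t(i,k),\qquad L^*=\min_k\sum_{t=1}^T\bar\ell_t(k),\qquad \operatorname{Reg}_T(i)=\sum_{t=1}^T\bar\ell_t(A_t(i))-L^*.
$$

Corollary 7 covers losses in $[-1,1]$.

We round weights to the grid

$$
\mathcal G=\{2^{-j}\|w\|_\infty:0\le j<J\},\qquad J=1+\bigl\lfloor\log_2\bigl(\|w\|_\infty/\|w\|_2^2\bigr)\bigr\rfloor .
$$

Its least element is below $2\|w\|_2^2$. Uniform weights give $J=1$. In general $J\le1+\frac12\log_2N$, because $\|w\|_\infty/\|w\|_2^2\le1/\|w\|_2\le\sqrt N$.

Time is split into blocks $\mathcal T_\tau$ of $B=2D$ rounds, the last of which may be incomplete. Block $\tau$ has parameters $\epsilon_\tau,\lambda_\tau>0$ and a threshold $\omega_\tau\in\mathcal G$, all determined by the pooled data of blocks up to $\tau-2$. Section 5 chooses them so that

$$
\epsilon_\tau\text{ and }\lambda_\tau\text{ are nonincreasing},\qquad \epsilon_\tau\le\tfrac14,\qquad 40r\lambda_\tau\omega_\tau\le\tfrac14. \tag{4}
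$$

The learning rate is defined by

$$
1/\eta_\tau=B/\epsilon_\tau+1/\lambda_\tau. \tag{5}
$$

We use a deterministic routine $\mathrm{Cal}$, constructed in Lemma 1. It takes $K$ feature vectors, a distribution $q$, and a scale $\gamma$. It returns retention probabilities $\pi_k\in[0,1]$, encoders $z_k\in\mathbb R^r$, and decoders $x_k\in\mathbb R^r$.

**Block protocol.** We drop the index $\tau$ from the parameters.

1. Set $q(k)\propto\exp\bigl(-\eta\sum_\sigma Z_\sigma(k)\bigr)$. The sum is over earlier blocks with the same parity as $\tau$.
2. Compute $(\pi,z^\omega,x^\omega)=\mathrm{Cal}\bigl((a_k)_k,q,\lambda\omega\bigr)$. Put $S=\sum_kq(k)\pi_k$ and $p(k)=q(k)\pi_k/S$.
3. For each level $u\in\mathcal G$ above $\omega$, compute $(\pi^u,z^u,x^u)=\mathrm{Cal}\bigl((\pi_ka_k)_k,q,\lambda u\bigr)$. Put $\pi^\omega_k=1$. Agent $i$ takes the least level $u_i\in\mathcal G$ with $u_i\ge\max\{w_i,\omega\}$.
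4. In each round, agent $i$ plays $A_t(i)\sim p$ and draws
$$
Y_t(i)\sim\operatorname{Bernoulli}\Bigl(\frac{w_i}{u_i}\,S\,\pi^{u_i}_{A_t(i)}\,\ell_t(i,A_t(i))\Bigr).
$$
5. During the next block, the network computes the sums
$$
\Sigma^u=\sum_{i:\,u_i=u}\ \sum_{t\in\mathcal T_\tau}Y_t(i)\,z^u_{A_t(i)},\qquad O_\tau=\sum_i\sum_{t\in\mathcal T_\tau}w_i\ell_t(i,A_t(i)).
$$
Every agent then decodes $Z_\tau(k)=\lambda^{-1}\sum_{u\ge\omega}\langle x^u_k,\Sigma^u\rangle$.

Step 5 adds vectors of length at most $Jr+1$. Lemma 4 performs it exactly, before block $\tau+2$ starts. By induction all agents hold the same state and use the same policy $p_\tau$.

## 3 Calibrated Exponential Stability

We begin with a single observation.

**Lemma 1 (Calibrated estimator).** *Let $b_1,\dots,b_K\in\mathbb R^r$, let $q\in\Delta_K$ be positive, and let $\gamma>0$. There are $\pi_k\in[0,1]$ and $z_k,x_k\in\mathbb R^r$ with $|\langle x_k,z_j\rangle|\le1/16$ for all $k,j$, and*

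$$
\sum_kq(k)\pi_k\ge1-40r\gamma, \tag{6}
$$

*that have the following property. For each loss $\ell(k)=\langle b_k,\theta\rangle\in[0,1]$ there is $y\in[-1,1]^K$ such that*

$$
\sum_kq(k)\bigl(y_k-\epsilon|y_k|\bigr)\ge(1-\epsilon)\sum_kq(k)\pi_k\ell(k)\qquad\text{for all }\epsilon\in[0,\tfrac14]. \tag{7}
$$

*Moreover, let $\alpha\in[0,1]$, and let $(A,Y)\in[K]\times\{0,1\}$ satisfy $\Pr(A=j,Y=1)=\alpha q(j)\pi_j\ell(j)$. Then $U_k=Y\langle x_k,z_A\rangle$ satisfies*

$$
\mathbb E\,e^{U_k}\le1+\alpha\gamma\ell(k),\qquad \mathbb E\,e^{-U_k}=1-\alpha\gamma y_k. \tag{8}
$$

Appendix A gives the proof. Note that (7) has no variance term: the variance is paid for by lowering $\pi_k$ on high-leverage actions. By (4) and (6), the normalizer in Step 2 satisfies $3/4\le S\le1$, so the protocol is well defined.

For a complete block, write

$$
L_\tau=\sum_{t\in\mathcal T_\tau}\bar\ell_t,\qquad P_\tau=\langle p_\tau,L_\tau\rangle,\qquad f_\tau=\epsilon_\tau+40r\lambda_\tau\omega_\tau,\qquad h(\omega)=\sum_{i:\,w_i>\omega}w_i^2 .
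$$

**Lemma 2 (Pooled block inequality).** *There are positive random variables $\Xi_{\tau,0},\dots,\Xi_{\tau,K}$, determined by the end of block $\tau$, each with conditional mean at most one given the earlier blocks, such that*

$$
Z_\tau(k)=L_\tau(k)+\lambda_\tau^{-1}\log\Xi_{\tau,k}\qquad(k\in[K]), \tag{9}
$$

$$
-\frac1{\eta_\tau}\log\sum_kq_\tau(k)e^{-\eta_\tau Z_\tau(k)}\ \ge\ (1-f_\tau)P_\tau-80r\lambda_\tau Bh(\omega_\tau)-\lambda_\tau^{-1}\log\Xi_{\tau,0}. \tag{10}
$$

Thus the threshold $\omega$ sets a cost proportional to the learner's loss, while agents above the threshold add a cost proportional to their squared weights.

*Proof.* Drop $\tau$ from the parameters. Put $U_{t,i,k}=Y_t(i)\langle x_k^{u_i},z^{u_i}_{A_t(i)}\rangle$, so that $\lambda Z(k)=\sum_{t,i}U_{t,i,k}$. Step 4 gives

$$
\Pr\bigl(A_t(i)=j,\ Y_t(i)=1\mid\mathcal F_t\bigr)=\frac{w_i}{u_i}\,q(j)\,\pi_j^{u_i}\pi_j\,\ell_t(i,j).
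$$

Apply Lemma 1 with $\alpha=w_i/u_i$ and $\gamma=\lambda u_i$. If $w_i\le\omega$, use the features $a_j$ and the loss $\ell_t(i,j)$. Otherwise use the features $\pi_ja_j$ and the loss $\pi_j\ell_t(i,j)\le\ell_t(i,j)$. In both cases we obtain $\mathcal F_t$-measurable numbers $y_{t,i,k}\in[-1,1]$ with

$$
\mathbb E\bigl[e^{U_{t,i,k}}\mid\mathcal F_t\bigr]\le e^{\lambda w_i\ell_t(i,k)},\qquad \mathbb E\bigl[e^{-U_{t,i,k}}\mid\mathcal F_t\bigr]\le e^{-\lambda w_iy_{t,i,k}}. \tag{11}
$$

If $w_i\le\omega$, the sum on the right of (7) equals $S\langle p,\ell_t(i,\cdot)\rangle$. If $w_i>\omega$, then $u_i\le2w_i$, and (6) shows that the sum falls short of this value by at most $80r\lambda w_i$. Also $(1-\epsilon)S\ge1-f$ by (6). Hence

$$
\sum_kq(k)\bigl(y_{t,i,k}-\epsilon|y_{t,i,k}|\bigr)\ge(1-f)\langle p,\ell_t(i,\cdot)\rangle-80r\lambda w_i\mathbf 1\{w_i>\omega\}. \tag{12}
$$

Let $G_k=\sum_{t,i}w_iy_{t,i,k}$, so $|G_k|\le B$. Define

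$$
\Xi_{\tau,k}=e^{\lambda(Z(k)-L_\tau(k))},\qquad \Xi_{\tau,0}=\sum_kq(k)e^{\lambda(G_k-Z(k))}.
$$

Multiply (11) over the conditionally independent agents, and then condition round by round. This shows that all these variables have conditional mean at most one. Equation (9) holds by definition.

By (5), Hölder's inequality under $q$ gives

$$
\frac1\eta\log\sum_kq(k)e^{-\eta Z(k)}\le\frac B\epsilon\log\sum_kq(k)e^{-\epsilon G_k/B}+\frac1\lambda\log\Xi_{\tau,0}.
$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, the first term on the right is at most

$$
\sum_kq(k)\bigl(-G_k+\epsilon G_k^2/B\bigr)\le-\sum_{t,i}w_i\sum_kq(k)\bigl(y_{t,i,k}-\epsilon|y_{t,i,k}|\bigr).
$$

Inserting (12) proves (10). $\square$

Below, a subscript $\le\tau$ denotes a sum over blocks $1,\dots,\tau$.

**Theorem 3 (Calibrated exponential weights).** *Under (4), every complete block $\tau$ and every action $k$ satisfy*

$$
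P_{\le\tau}-L_{\le\tau}(k)\le\frac{2\log K}{\eta_\tau}+\sum_{\sigma\le\tau}\Bigl[f_\sigma P_\sigma+80r\lambda_\sigma Bh(\omega_\sigma)+\frac{\log\Xi_{\sigma,0}+\log\Xi_{\sigma,k}}{\lambda_\sigma}\Bigr]. \tag{13}
$$

*Proof.* We use the mix-loss argument of de Rooij et al. (2014). Let $\Psi_\eta(v)=-\eta^{-1}\log\bigl(K^{-1}\sum_je^{-\eta v_j}\bigr)$. Then $\Psi_\eta(0)=0$ and $\Psi_\eta(v)\le v_k+\eta^{-1}\log K$. By the power-mean inequality, $\Psi_\eta(v)$ is nonincreasing in $\eta$.

For block $\sigma$, the left side of (10) equals $\Psi_{\eta_\sigma}(v+Z_\sigma)-\Psi_{\eta_\sigma}(v)$, where $v$ is the sum of the earlier estimates of the same parity. The rates are nonincreasing. So along each parity these terms sum to at most the total estimate of action $k$ plus $\eta_\tau^{-1}\log K$. Add the two parities and apply (9) and (10). $\square$

## 4 Gossip Can Sum Exactly

Calibration requires all agents to use the same encoders. We ensure this by running the classical convergecast and broadcast (Peleg, 2000) through the matrix $W$. The diameter estimate below is the Chebyshev argument of Chung et al. (1994).

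**Lemma 4 (Exact summation).** *After a one-time setup of $D$ gossip steps, every agent can learn the exact sum of the agents' vectors in $2D$ steps, using messages of the same length as those vectors. The choice $D=\lceil\log(2N)/\sqrt{2\rho}\,\rceil$ always bounds the diameter.*

*Proof.* Let $\mathcal V_l$ be the set of agents at distance $l$ from agent 1. For $i\in\mathcal V_l$ with $l\ge1$, put $d_i=\sum_{j\in\mathcal V_{l-1}}W_{ij}>0$. In each step below, agents that are not mentioned post zero.

*Setup.* For $l=1,\dots,D$, the agents in $\mathcal V_{l-1}$ post the scalar 1. An agent $i\ne1$ first receives a positive number at the step equal to its distance, and that number is $d_i$.

*Collection.* For $l=D,\dots,1$, each $j\in\mathcal V_l$ posts its current vector $v_j$ divided by $d_j$. Each agent in $\mathcal V_{l-1}$ adds what it receives to its own vector. By symmetry of $W$, the total added is

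$$
\sum_{j\in\mathcal V_l}\frac{v_j}{d_j}\sum_{i\in\mathcal V_{l-1}}W_{ij}=\sum_{j\in\mathcal V_l}v_j .
$$

So agent 1 ends with the full sum.

*Broadcast.* For $l=1,\dots,D$, the agents in $\mathcal V_{l-1}$ post the sum. Each $i\in\mathcal V_l$ divides what it receives by $d_i$.

For the last claim, $\rho=1$ forces $W=\mathbf 1\mathbf 1^\top/N$, so assume $\rho<1$. Let $\mathsf T_D$ be the Chebyshev polynomial and let $Q(x)=\mathsf T_D(x/\sigma_2)/\mathsf T_D(1/\sigma_2)$. Since $\cosh\sqrt{2\rho}\le e^\rho\le1/\sigma_2$, we have $\mathsf T_D(1/\sigma_2)\ge\cosh(D\sqrt{2\rho})>N$. Therefore $\|Q(W)-\mathbf 1\mathbf 1^\top/N\|<1/N$, and every entry of $Q(W)$ is positive. As $Q$ has degree $D$, all distances are at most $D$. $\square$

The setup runs during the first block, when there is nothing to sum.

## 5 Minimax Regret

Fix $\delta\in(0,1)$ and define

$$
\kappa=\log(3K/\delta),\qquad \Lambda=16\bigl(B+40r\|w\|_\infty\bigr)\kappa,\qquad \Phi(x)=\min_{\omega\in\mathcal G}\{\omega x+Th(\omega)\}.
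$$

We tune by the loss observed so far, in the self-confident manner of Auer et al. (2002). Put $X_\tau=\Lambda+O_{\le\tau-2}$. Let $\omega_\tau$ be the least minimizer in $\Phi(X_\tau)$, and set

$$
\epsilon_\tau=\sqrt{\frac{B\kappa}{X_\tau}},\qquad \lambda_\tau=\sqrt{\frac{\kappa}{40r\,\Phi(X_\tau)}}. \tag{14}
$$

The threshold starts high and falls as loss accumulates. All costs are controlled by

$$
F(x)=\sqrt{B\kappa x}+\sqrt{40r\kappa\,\Phi(x)}.
$$

**Lemma 5 (Tuning).** *The function $F$ is increasing and concave, with $F(0)=0$ and $F(x)\le\sqrt{\Lambda x}$. For $L\in[0,T]$ we have $\Phi(L)\le6V(L)$. The parameters (14) satisfy (4), and every complete block $\tau$ satisfies*

$$
\frac\kappa{\eta_\tau}=F(X_\tau),\qquad \sum_{\sigma\le\tau}f_\sigma O_\sigma\le2F(X_\tau),\qquad \sum_{\sigma\le\tau}80r\lambda_\sigma Bh(\omega_\sigma)\le2F(X_\tau). \tag{15}
$$

The proof is in Appendix B.

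**Theorem 6 (Weighted small-loss upper bound).** *Let*

$$
\mathcal B(L)=\sqrt{\bigl(DL+rV(L)\bigr)\kappa}+\bigl(D+r\|w\|_\infty\bigr)\kappa .
$$

*The algorithm of Section 2 with parameters (14) posts at most $Jr+1$ scalars per agent and round. There is a numerical constant $C$ such that the following hold for every adaptive adversary and every agent $i$.*

*(a) For every $L\in[0,T]$,*

$$
\Pr\bigl(L^*\le L\ \text{ and }\ \operatorname{Reg}_T(i)>C\,\mathcal B(L)\bigr)\le\delta .
$$

*(b) For every action $k$, with $\bar L=\mathbb E\sum_t\bar\ell_t(k)$,*

$$
\mathbb E\sum_t\bar\ell_t(A_t(i))-\bar L\le C\,\mathcal B(\bar L).
$$

For an oblivious loss sequence, take $L=L^*$ in (a). For an adaptive adversary, a union bound over $L=2^{-j}T$ with $0\le j\le\lceil\log_2T\rceil$ gives the bound $O(\mathcal B(L^*))$, once $\delta$ is divided by $1+\lceil\log_2T\rceil$.

*Proof.* The incomplete block costs at most $B$. We may therefore assume that $\bar\tau=\lfloor T/B\rfloor\ge1$.

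*Part (a).* Put

$$
\bar X=625(L+\Lambda),\qquad \bar F=F(\bar X),\qquad \bar\lambda=\sqrt{\kappa/(40r\,\Phi(\bar X))}.
$$

Then $\bar F\le25(L+\Lambda)$. Each of $\kappa$, $B$, $\sqrt{\kappa\bar X}$ and $\kappa/\bar\lambda$ is at most $\bar F$.

Fix $k\in\{0,\dots,K\}$. The exponents $\min\{1,\bar\lambda/\lambda_\sigma\}$ are predictable. By Jensen's inequality, the running product of the $\Xi_{\sigma,k}$ raised to these exponents is a nonnegative supermartingale. If $X_\tau\le\bar X$, then $\lambda_\sigma\ge\bar\lambda$ for all $\sigma\le\tau$. Ville's inequality therefore gives, outside an event of probability $e^{-\kappa}$,

$$
\sum_{\sigma\le\tau}\lambda_\sigma^{-1}\log\Xi_{\sigma,k}\le\kappa/\bar\lambda\le\bar F\qquad\text{whenever }X_\tau\le\bar X. \tag{16}
$$

Next, let $\xi_t\in[0,1]$ be adapted with conditional means $\mu_t$, and fix $a\in(0,1]$. We have $e^{-\xi}\le1-\xi/2$ and $e^{a\xi}\le1+(a+a^2)\xi$ on $[0,1]$. By Ville's inequality, each of

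$$
\sum_t\mu_t\le2\sum_t\xi_t+2\kappa,\qquad\quad \sum_t\xi_t\le(1+a)\sum_t\mu_t+\kappa/a
$$

holds for all partial sums outside an event of probability $e^{-\kappa}$.

In block $\tau$, both $\sum_jw_j\ell_t(j,A_t(j))$ and $\bar\ell_t(A_t(i))$ have conditional mean $\langle p_\tau,\bar\ell_t\rangle$. Apply the first inequality to $f_\tau$ times the former. Apply the second to the former with $a=1$, and to the latter with $a=\sqrt{\kappa/\bar X}$. This gives

$$
\sum_{\sigma\le\tau}f_\sigma P_\sigma\le2\sum_{\sigma\le\tau}f_\sigma O_\sigma+2\kappa,\qquad O_{\le\tau}\le2P_{\le\tau}+\kappa\qquad(\tau\le\bar\tau), \tag{17}
$$

$$
\sum_{t\le\bar\tau B}\bar\ell_t(A_t(i))\le\Bigl(1+\sqrt{\kappa/\bar X}\Bigr)P_{\le\bar\tau}+\sqrt{\kappa\bar X}. \tag{18}
$$

The total failure probability of (16)–(18) is at most $(K+4)e^{-\kappa}\le\delta$. Suppose that they all hold and that $L^*\le L$.

We show by induction that $X_\tau\le\bar X$. This is true for $X_1=\Lambda$. Suppose it is true for some $\tau\le\bar\tau$, and apply (13) to a best action $k$. Losses are nonnegative, so $L_{\le\tau}(k)\le L^*$. Using (15)–(17) term by term,

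$$
P_{\le\tau}\le L^*+2\bar F+(4\bar F+2\kappa)+2\bar F+2\bar F\le L^*+12\bar F. \tag{19}
$$

It follows that

$$
X_{\tau+1}\le\Lambda+O_{\le\tau}\le\Lambda+2L+24\bar F+\kappa\le602(L+\Lambda)\le\bar X,
$$

which completes the induction.

Thus (19) holds at $\bar\tau$, and in particular $P_{\le\bar\tau}\le\bar X$. Equation (18) now gives $\operatorname{Reg}_T(i)\le14\bar F+B\le15\bar F$. A concave function with $F(0)=0$ is subadditive, so $\bar F\le625\,(F(L)+\Lambda)$. This is $O(\mathcal B(L))$ by Lemma 5.

*Part (b).* Take expectations in (13), where all terms are bounded. Jensen's inequality gives $\mathbb E[\lambda_\sigma^{-1}\log\Xi_{\sigma,j}]\le0$ for every $j$. Predictability gives $\mathbb E[f_\sigma P_\sigma]=\mathbb E[f_\sigma O_\sigma]$. Let $\mathcal R=\mathbb EP_{\le\bar\tau}-\bar L$. If $\mathcal R>0$, then (15), concavity and subadditivity yield

$$
\mathcal R\le6\,\mathbb EF(X_{\bar\tau})\le6F(\Lambda+\bar L+\mathcal R)\le6F(\bar L)+6\Lambda+6\sqrt{\Lambda\mathcal R}.
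$$

Since $6\sqrt{\Lambda\mathcal R}\le\mathcal R/2+18\Lambda$, we get $\mathcal R\le12F(\bar L)+48\Lambda$. The quantity in (b) is at most $\mathcal R+B$. $\square$

**Corollary 7 (Worst-case rate).** *For linear losses in $[-1,1]$ and messages of $J(r+1)+1$ scalars, each agent has, with probability at least $1-\delta$,*

$$
\operatorname{Reg}_T(i)=O\Bigl(\sqrt{\bigl(D+r\|w\|_2^2\bigr)T\kappa}+\bigl(D+r\|w\|_\infty\bigr)\kappa\Bigr).
$$

*The same bound holds for pseudo-regret.*

*Proof.* Append a constant coordinate to the actions and run the algorithm on the losses $(1+\ell)/2$. Apply Theorem 6 with $L=T$. $\square$

With uniform weights and $\delta=1/2$, this is (1) with $B_0$ replaced by $D=O(\rho^{-1/2}\log2N)$, using $r+2$ scalars per message.

The next theorem shows that $V$ is the right quantity.

**Theorem 8 (Lower bound).** *Let $n\ge2$ be a power of two and let $m\ge1$. Take the action set $\{e_1,\dots,e_n\}^m$, so that $K=n^m$ and $r=m(n-1)+1$. Fix any connected network of diameter $D\ge1$, any $w\in\Delta_N$, and any $L\le T$ with*

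$$
L\ge D\log_2K,\qquad V(L)\ge r\|w\|_\infty^2\log_2K. \tag{20}
$$

*For every algorithm, even one that sends unlimited messages along each edge in each round, there are an oblivious loss sequence with $L^*\le L$ and an agent $i$ such that*

$$
\mathbb E\operatorname{Reg}_T(i)\ge c\sqrt{\Bigl(DL+\frac{rV(L)}{\log n}\Bigr)\log K},
$$

*where $c>0$ is a numerical constant.*

Appendix C gives the proof. Up to constants, the conditions (20) say that each square-root term of $\mathcal B(L)$ dominates its additive counterpart. For $n=2$, Theorem 8 and Theorem 6(b) with $\delta=1/2$ therefore determine the minimax expected regret in this range up to a universal constant.

**Which norm matters.** Take $N=r$ agents on a complete network. Give one agent weight $r^{-1/2}$ and split the remaining weight evenly. Then $r\|w\|_\infty=\sqrt r$, while $r\|w\|_2^2\le2$. Exploration proportional to the largest weight leads to a leading term of at least $r^{1/4}\sqrt{T\log K}$. Corollary 7 gives $\sqrt{T\log K}$. On the other hand, when $L\le\|w\|_\infty T$ and (20) holds, Theorem 8 shows that $\|w\|_\infty L$ cannot be replaced by $\|w\|_2^2L$.

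**Computational cost.** Each block calls $\mathrm{Cal}$ at most $J$ times. A call solves a semidefinite program in $K$ variables and finds the fixed point of a contraction with ratio $1/6$. This is more local work than the algorithm behind (1) requires. Our theorems treat these computations and the real-valued messages as exact.

## 6 Discussion

The largest weight matters only while the adversary can concentrate the best action's loss on the heaviest agents. Each agent can absorb at most $T$ units of loss, so a larger budget must spread out, and the rate moves toward $\|w\|_2^2$. The threshold $\omega_\tau$ follows this transition without knowing the budget.

Three questions remain. We do not know whether the factor $J$ in the message length is needed for nonuniform weights. For $n>2$, a factor $\sqrt{\log n}$ separates our bounds. We have also not determined the minimax regret outside the range (20).

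## A Construction of the Calibrated Estimator

We prove Lemma 1. Write $q_k=q(k)$ and $R^2=1/(32\gamma)$.

**Step 1: shrinking.** This step is a form of the reweighting theorem of Cohen et al. (2015), and we include a proof. For $s\in[0,1]^K$, let $M(s)=\sum_jq_js_jb_jb_j^\top$. We claim that some $s$ satisfies

$$
s_kb_kb_k^\top\preceq R^2M(s)\ \text{ for all }k,\qquad \langle q,s\rangle\ge1-r/R^2. \tag{21}
$$

For $\zeta>0$, maximize $\langle q,s\rangle$ over the compact set on which

$$
s_k\,b_k^\top\bigl(\zeta I+M(s)\bigr)^{-1}b_k\le R^2\quad\text{for all }k.
$$

This set contains $0$. Increasing $s_k$ only relaxes the other constraints, so at a maximizer constraint $k$ is tight whenever $s_k<1$. Hence

$$
R^2\sum_{k:\,s_k<1}q_k\le\operatorname{tr}\bigl[(\zeta I+M(s))^{-1}M(s)\bigr]\le r,
$$

and $\langle q,s\rangle\ge1-r/R^2$. The constraints are equivalent to $s_kb_kb_k^\top\preceq R^2(\zeta I+M(s))$. Any limit point as $\zeta\to0$ therefore satisfies (21).

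To make the choice deterministic, let $s$ be the least-norm maximizer of $\langle q,s\rangle$ under the matrix constraints in (21). Put $M=M(s)$ and $c_k=\sqrt{s_k}$. Each $c_kb_k$ lies in the range of $M$, and we work in that range from now on. Define

$$
z_k=M^{-1/2}c_kb_k,\qquad \nu_k=q_k\bigl(1-8\gamma\|z_k\|^2\bigr),\qquad \pi_k=c_k\nu_k/q_k .
$$

Then

$$
\sum_kq_kz_kz_k^\top=I,\qquad \|z_k\|\le R,\qquad \tfrac34q_k\le\nu_k\le q_k. \tag{22}
$$

Since $s_k\le c_k\le1$, we have $\sum_kq_k\pi_k\ge\langle q,s\rangle-8\gamma r\ge1-40\gamma r$. This proves (6).

**Step 2: calibration.** We look for decoders that solve

$$
\sum_j\nu_j\bigl(e^{\langle x_k,z_j\rangle}-1\bigr)z_j=\gamma z_k\qquad\text{for all }k \tag{23}
$$

and lie in the nonempty compact set

$$
\mathcal X=\Bigl\{(x_k)_k:\ \max_k\|x_k\|\le2\gamma R,\quad \sum_kq_kx_kx_k^\top\preceq4\gamma^2I\Bigr\}.
$$

For $x\in\mathcal X$, put $g_{kj}=\langle x_k,z_j\rangle$. By (22),

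$$
|g_{kj}|\le\tfrac1{16},\qquad \sum_jq_jg_{kj}^2=\|x_k\|^2\le\tfrac\gamma8,\qquad \sum_kq_kg_{kj}^2\le4\gamma^2\|z_j\|^2\le\tfrac\gamma8. \tag{24}
$$

Let $\phi(g)=e^g-1-g$. For $|g|\le1/16$ we have $0\le\phi(g)\le g^2$ and $|\phi'(g)|\le1/8$. Define

$$
H=\sum_j\nu_jz_jz_j^\top\succeq\tfrac34I,\qquad \psi_k(x)=\sum_j\nu_j\phi(g_{kj})z_j,\qquad \Gamma(x)_k=H^{-1}\bigl(\gamma z_k-\psi_k(x)\bigr).
$$

Equation (23) says exactly that $\Gamma(x)=x$. We show that $\Gamma$ is a contraction of $\mathcal X$ into itself.

Cauchy–Schwarz and (22) give, for any real numbers $\beta_j$,

$$
\Bigl\|\sum_j\nu_j\beta_jz_j\Bigr\|\le\Bigl(\sum_jq_j\beta_j^2\Bigr)^{1/2}. \tag{25}
$$

Hence $\|\psi_k(x)\|\le\|x_k\|/16\le\gamma R/8$, and so $\|\Gamma(x)_k\|\le\frac43\cdot\frac98\gamma R\le2\gamma R$.

The matrix constraint uses both sums in (24), as in the Schur test. For any vector $v$,

$$
\sum_kq_k\langle\psi_k(x),v\rangle^2\le\sum_kq_k\Bigl(\sum_jq_jg_{kj}^2\Bigr)\Bigl(\sum_jq_jg_{kj}^2\langle z_j,v\rangle^2\Bigr)\le\Bigl(\frac\gamma8\Bigr)^2\|v\|^2 .
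$$

By the triangle inequality in $L^2(q)$,

$$
\Bigl(\sum_kq_k\langle\Gamma(x)_k,v\rangle^2\Bigr)^{1/2}\le\tfrac98\gamma\|H^{-1}v\|\le2\gamma\|v\|.
$$

Thus $\Gamma(x)\in\mathcal X$. Finally, (25) and the bound on $\phi'$ give

$$
\|\Gamma(x)_k-\Gamma(x')_k\|\le\tfrac43\cdot\tfrac18\|x_k-x'_k\|.
$$

Banach's theorem now provides a unique solution of (23) in $\mathcal X$.

**Step 3: the two moments.** Take the inner product of (23) with $M^{1/2}\theta$. Since $\langle z_j,M^{1/2}\theta\rangle=c_j\ell(j)$ and $\nu_jc_j=q_j\pi_j$,

$$
\sum_jq_j\pi_j\ell(j)\bigl(e^{g_{kj}}-1\bigr)=\gamma c_k\ell(k).
$$

Therefore $\mathbb Ee^{U_k}=1+\alpha\gamma c_k\ell(k)$, which gives the first part of (8). Define

$$
v_k=\frac1\gamma\sum_jq_j\pi_j\ell(j)\,(2\cosh g_{kj}-2),\qquad y_k=c_k\ell(k)-v_k .
$$

The identity $e^{-g}-1=-(e^g-1)+(2\cosh g-2)$ gives the second part of (8).

For $|g|\le1/16$ we have $0\le2\cosh g-2\le\frac98g^2$. So (24) gives $0\le v_k\le9/64$, and hence $|y_k|\le1$. Using $\pi_j\le c_j$, it also gives

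$$
\sum_kq_kv_k\le\tfrac92\gamma\sum_jq_jc_j\ell(j)\|z_j\|^2 .
$$

For $\epsilon\le1/4$ we have $\frac92(1+\epsilon)\le8(1-\epsilon)$. Consequently

$$
\begin{aligned}
\sum_kq_k\bigl(y_k-\epsilon|y_k|\bigr)&\ge(1-\epsilon)\sum_kq_kc_k\ell(k)-(1+\epsilon)\sum_kq_kv_k\\
&\ge(1-\epsilon)\sum_kq_kc_k\bigl(1-8\gamma\|z_k\|^2\bigr)\ell(k).
\end{aligned}
$$

This is (7). $\square$

## B Proof of the Tuning Lemma

The function $\Phi$ is a minimum of increasing affine functions, so it is increasing and concave. The same follows for $F$. Since $h(\|w\|_\infty)=0$, we have $0\le\Phi(x)\le\|w\|_\infty x$. This gives $F(0)=0$ and $F(x)\le\sqrt{\Lambda x}$.

**Comparison with $V$.** By linear programming duality in (2), some $v\ge0$ satisfies

$$
V(L)=vL+T\sum_iw_i(w_i-v)_+ .
$$

Let $\omega$ be the least grid point that is at least $\min\{2v,\|w\|_\infty\}$. Then $\omega\le4v+2\|w\|_2^2$. If $w_i>\omega$, then $\omega\ge2v$, and so $w_i\le2(w_i-v)$. Hence $\Phi(L)\le4V(L)+2\|w\|_2^2L$. The choice $t_i=L$ is feasible in (2), so $\|w\|_2^2L\le V(L)$. Thus $\Phi(L)\le6V(L)$.

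**Conditions (4).** The sequence $X_\tau$ is nondecreasing, so $\epsilon_\tau$ and $\lambda_\tau$ are nonincreasing. From $X_\tau\ge\Lambda$ we get $\epsilon_\tau\le1/4$. From $\Phi(X_\tau)\ge\omega_\tau X_\tau$ we get

$$
40r\lambda_\tau\omega_\tau\le\sqrt{40r\kappa\,\omega_\tau/X_\tau}\le\tfrac14 .
$$

**The bounds (15).** The first follows from (5) and (14).

For the second, $\omega_\sigma$ is a supergradient of $\Phi$ at $X_\sigma$, so $f_\sigma/2$ is a supergradient of $F$ at $X_\sigma$. Each $O_\sigma$ is at most $B$ and $\Lambda\ge2B$, so $O_{\le\sigma}\le X_\sigma$. By concavity,

$$
\tfrac12f_\sigma O_\sigma\le F(O_{\le\sigma})-F(O_{\le\sigma-1}).
$$

Sum over $\sigma\le\tau$ and use $O_{\le\tau}\le X_\tau$.

For the third, $Th(\omega_\sigma)\le\Phi(X_\sigma)$ gives

$$
80r\lambda_\sigma Bh(\omega_\sigma)\le\frac{2B}T\sqrt{40r\kappa\,\Phi(X_\sigma)}\le\frac{2B}TF(X_\tau).
$$

There are at most $T/B$ terms. $\square$

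## C Proof of the Lower Bound

We give two distributions over oblivious loss sequences. Under each, every action has total loss at most $L$. It suffices to bound the average regret under each distribution and take the larger bound. Padding with zero losses follows Gerchinovitz and Lattimore (2016).

**The network term.** This is the repeated-loss construction for delayed prediction (Weinberger and Ordentlich, 2002), used on networks by Wan et al. (2024).

Let $l=\lceil D/2\rceil$, and take two agents at distance $D$. Every agent is at distance at least $l$ from one of them. So for one of them, say $i$, the agents at distance at least $l$ have total weight $\chi\ge1/2$. Call these agents far.

Write an action as a string of $b=\log_2K$ bits, using $\log_2n$ bits for each of its $m$ components. Every string occurs, and the indicator that a given bit has a given value is linear in the action.

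Give each bit $s=\lfloor L/(lb)\rfloor$ disjoint segments of $l$ consecutive rounds. By (20), $s\ge1$, and so $s\ge L/(2lb)$. In each segment, draw a fair coin. Far agents have loss 1 on the actions whose bit disagrees with the coin. All other losses are zero. At most $L\le T$ rounds are used.

Information travels one edge per round, so a segment's coin is independent of what agent $i$ plays in that segment. Its expected total loss is therefore $\chi lbs/2$. The best action follows the majority coin for each bit. With independent signs $\varepsilon_j$, Khintchine's inequality gives expected regret

$$
\frac{\chi lb}2\,\mathbb E\Bigl|\sum_{j\le s}\varepsilon_j\Bigr|\ge\frac{lb}4\sqrt{\frac s2}\ge\frac18\sqrt{lbL}. \tag{26}
$$

**The bandit term.** We hide one good value in each component behind noise that is common to all actions, as in Cohen et al. (2017). Each agent's signal is made proportional to its weight.

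Write $V=V(L)$. An optimal vertex of (2) has at most one coordinate outside $\{0,T\}$. Rounding that coordinate down loses at most $\|w\|_\infty^2$, which is at most $V/2$ by (20) and $r\ge2$. We obtain integers $t_i\in[0,T]$ with

$$
\sum_iw_it_i\le L,\qquad V/2\le\sum_iw_i^2t_i\le V .
$$

Set $\Delta_i=\frac14w_i\sqrt{rm/V}$. By (20) and $m\le\log_2K$, we have $\Delta_i\le1/4$.

Draw an action $a^*$ uniformly, and let $\mu(a)$ be the fraction of components in which $a$ agrees with $a^*$. Let the variables $\xi_{t,i}$ be independent, with density $x^2e^{-x}/2$ on $(0,\infty)$. Agent $i$ has loss

$$
\ell_t(i,a)=1-e^{-\xi_{t,i}}\bigl(\tfrac12+\Delta_i\mu(a)\bigr)\qquad\text{for }t\le t_i,
$$

and zero loss afterwards. These losses lie in $[0,1]$. They are linear because constant functions are linear on this action set. We have $\mathbb Ee^{-\xi}=1/8$ and $\mathbb E\xi^{-1}=\mathbb E\xi^{-2}=1/2$.

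Fix a component $j$ and the other components of $a^*$. Let $\mathbb P_u$ be the law of all agents' actions and observations when $a^*_j=e_u$. Let $\mathbb P_0$ be their law when component $j$ never counts as an agreement.

An observation of agent $i$ has different conditional laws under $\mathbb P_0$ and $\mathbb P_u$ only if $t\le t_i$ and its action has $e_u$ in component $j$. In that case $-\log(1-\ell)$ is a translate of $\xi$, and the translation under $\mathbb P_0$ is larger by some $d\in[0,2\Delta_i/m]$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, the conditional relative entropy is

$$
\mathbb E\bigl[d-2\log(1+d/\xi)\bigr]\le d-2d\,\mathbb E\xi^{-1}+d^2\,\mathbb E\xi^{-2}=\frac{d^2}2\le\frac{2\Delta_i^2}{m^2}.
$$

The chain rule and $r\le mn$ give

$$
\frac1n\sum_u\operatorname{KL}(\mathbb P_0\|\mathbb P_u)\le\frac2{m^2n}\sum_it_i\Delta_i^2\le\frac r{8mn}\le\frac18 .
$$

By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_u$ is at most $1/4$. So in any round, agent 1 agrees with $a^*$ in component $j$ with probability at most $1/n+1/4\le3/4$. Hence $\mathbb E\mu(A_t(1))\le3/4$.

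The noise of round $t$ is independent of $a^*$ and of that round's actions. Comparing with $a^*$ gives

$$
\mathbb E\operatorname{Reg}_T(1)\ge\frac18\cdot\frac14\sum_iw_i\Delta_it_i\ge\frac{\sqrt{rmV}}{256}. \tag{27}
$$

Since $m=\log K/\log n$, the larger of (26) and (27) proves Theorem 8. $\square$
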